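\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{The Information Content of Preferred History Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger, Lehmann and Schlechta characterized the iterated update operators defined by a ranking of histories. We determine how far this representation can be compressed. For sequences of $n$ observations over $k\ge2$ models, a ranking takes about $n\log k$ bits per history. Let $k$ be fixed and $n$ tend to infinity. The operator of a uniformly random linear ranking then has entropy only $(1-1/k+o(1))\log n\log\log n$ per history. Nevertheless, every encoding of all representable operators needs $\Omega(n\log k)$ bits per history, and the best possible saving over a ranking lies between $(1/2-o(1))n$ and $(9+o(1))n$ bits per history. For $k\ge3$, the order $n$ persists under the principle of inertia. We also determine, within a factor $11\sqrt n$, how many values of a representable operator must be inspected to identify it.
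\end{abstract}

\section{Introduction}

\subsection{Overview}

An agent observes a changing world $n$ times. Each observation confines the current state to a non-empty subset of a set $X$ of $k$ models. In the semantics of Berger, Lehmann and Schlechta \cite{BLS}, the agent ranks the possible histories, keeps the best ones that fit the observations, and believes what holds at their endpoints. Theorem 3.2 of \cite{BLS} characterizes, for finite $X$ and fixed $n$, the operators which arise in this way. Its proof starts from the table of all $(2^k-1)^n$ values of the operator and constructs a ranking of the $k^n$ histories.

One might hope to improve both ends of this construction. A history can be hidden by better ones, so the operator may have a much shorter description than the ranking. The table is redundant, so it may be enough to read a small part of it. We establish the limits of both improvements.

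Writing down a ranking takes $n\log k-O(1)$ bits per history. For a random ranking the first hope is justified: when $k$ is fixed and $n\to\infty$, its operator has entropy
\[
(1-1/k+o(1))\,\log n\,\log\log n
\]
per history (Theorem \ref{th:random}). Our main result is that most representable operators are very different from these. If $M(n,k)$ is their number, then for all $n,k\ge2$,
\[
n\max\Bigl\{\log k-9,\ \frac{\log k}{1022}\Bigr\}-6\log k
\ \le\ \frac{\log M(n,k)}{k^n}\ \le\
n\Bigl(\log k-\frac12\Bigr)+\log(4nk^2)
\]
(Theorem \ref{th:count}). Thus, for long sequences, no other semantics for the same operators is more concise than rankings by more than an absolute constant factor. A factor greater than $1$ can be gained for every fixed $k$, but it tends to $1$ as $k$ grows. The lower bound survives, in order of magnitude, in the full semantics of \cite{BLS}, where sub-histories must be preferred, for each fixed $k\ge3$ (Theorem \ref{th:inertia}).

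As for the second hope, $(k-1)\binom{k+1}{2}^{n-1}$ adaptively chosen values identify a representable operator, and this is optimal within a factor $11\sqrt n$ (Theorem \ref{th:query}). For example, an operator over two models takes $\Theta(n2^n)$ bits to store, but $3^{n-o(n)}$ questions to identify.

The rest of this section discusses earlier work and fixes the definitions. Section 2 contains the tools, Section 3 the counting results, and Section 4 the results on identification.

\subsection{Characterization and Size}

The case $n=2$ is that of the distance operators of Lehmann, Magidor and Schlechta \cite{LMS}, without symmetry or other conditions on the distance. The known limits on improving such representation theorems concern the form of the postulates. Ben-Naim \cite{BN}, continuing work of Schlechta, showed that several families of distance operators have no finite, universally quantified characterization. Gabbay and Schlechta \cite[Section 8.1.2]{GS} illustrate how histories hide one another in infinite products. We measure the amount that is hidden in the finite case.

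Liberatore compares the sizes of several representations of a preorder on models \cite{Lib23}, and studies the recovery of such a preorder from a sequence of revisions \cite{Lib15}. For a preorder on models, any two models can be compared by a single revision. For histories this fails, and we know of no earlier non-trivial estimate of $M(n,k)$ or of the number of questions needed.

A related combinatorial object is a unique-sink orientation of the $n$-cube, which also selects a vertex in every subcube. Matou\v{s}ek \cite{Mat} showed that there are $n^{\Theta(2^n)}$ of these, that is, $\Theta(\log n)$ bits per vertex. There the selection is determined by the edges of the cube. In our setting, comparisons along edges likewise account for only $O(\log(nk))$ bits per history, so the lower bound must come from comparisons of distant histories.

\subsection{Operators are not Rankings}

Let $X=\{0,1\}$ and $n=2$. The only sequence of observations that admits both $00$ and $11$ also admits $01$. Hence the rankings
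\[
01<00<11<10 \qquad\mbox{and}\qquad 01<11<00<10
\]
define the same operator. In general, observations that admit two histories differing in $t$ positions admit all $2^t$ mixtures of them. The two can be compared directly only if none of the other mixtures is better than both. For our lower bound we need a ranking in which a constant fraction of all histories pass this test with exponentially many partners each.

\subsection{Basic Definitions and Notation}

Throughout, $X$ is a finite set of $k\ge2$ models, and $n\ge2$. As in \cite{BLS}, every non-empty subset of $X$ is an observation, and a belief set is identified with its set of models. A sequence of $n$ observations is identified with the \emph{box} $A=A_1\times\dots\times A_n$, whose \emph{sides} are the $A_i$. The \emph{hull} of two histories $u,v$ is the box $B(u,v)=\prod_i\{u_i,v_i\}$.

\begin{definition}[{\cite[Definition 3.4]{BLS}}]
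A \emph{ranking} is a function $r$ from $X^n$ to a totally ordered set, smaller values being better. It defines the operator
\[
[A]_r=\{h_n : h\in A \mbox{ and } r(h)\le r(h') \mbox{ for all } h'\in A\}.
\]
Operators of this form are called \emph{representable}.
\end{definition}

A ranking of a box $D$ defines in the same way an operator on the boxes contained in $D$. Let $M(D)$ be the number of these operators, so that $M(n,k)=M(X^n)$.

The full semantics of \cite[Section 1.4]{BLS} uses histories of all finite, positive lengths. A history $\langle h_1,\dots,h_l\rangle$ \emph{explains} $A_1,\dots,A_m$ if there are $1\le i_1\le\dots\le i_m\le l$ with $h_{i_j}\in A_j$ for all $j$.

\begin{definition}
An \emph{inertial preference} is a well-founded total preorder on all histories, in which every proper non-empty subsequence of a history is strictly better than that history. Its \emph{inertial operator} maps a sequence of observations to the set of last models of its best explanations. The number of restrictions of inertial operators to sequences of length at most $n$ is denoted by $M_{\rm in}(n,k)$.
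\end{definition}

Logarithms are to base $2$, and $H$ is Shannon entropy. We will use repeatedly that a binomial variable $Y\sim\Bin(t,q)$, with $q>0$, satisfies
\begin{equation}\label{eq:bin}
\E\,\frac1{1+Y}=\frac{1-(1-q)^{t+1}}{(t+1)q}\le\frac1{(t+1)q}.
\end{equation}

\section{Some Properties of Comparisons}

We begin with two bounds on the information contained in a set of comparisons. Let $G$ be a finite graph with degrees $d_v$. A function from the vertices to a totally ordered set induces a \emph{pattern} on $G$, which records for each edge which end is smaller, or that the ends are tied. Bounds in terms of degrees are known for the number of acyclic orientations \cite{GKKS,KS}. The next two lemmas are variants for ties and for entropy, and we include their proofs.

\begin{lemma}\label{le:patterns}
There are at most $\prod_v(2d_v+1)$ patterns on $G$.
\end{lemma}

\begin{proof}
Fix a pattern, and call the components formed by its tied edges classes. The strict edges make the classes into an acyclic digraph. Give each class, and its vertices, a height: the length of the longest descending path starting from it. The heights induce the given pattern.

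Choose a rooted spanning tree of tied edges in each class. If the class has positive height, take as root a vertex with a neighbor whose height is smaller by one, and let it point to that neighbor with the mark ``lower''. Let each non-root point to its parent with the mark ``equal''. Roots of height $0$ have no pointer. A vertex $v$ has at most $2d_v+1$ options, and the marked pointers determine the heights.
\end{proof}

\begin{lemma}\label{le:entropy}
The pattern induced on $G$ by independent uniform values in $[0,1]$ has entropy at least $\sum_v(\log(d_v+1)-3)$.
\end{lemma}

\begin{proof}
Enumerate the vertices, and let $v$ have $j_v$ earlier neighbors. Their values cut $[0,1]$ into intervals. Let $\delta_v$ be the length of the interval containing the value of $v$. It consists of two of the $j_v+2$ spacings of $j_v+1$ uniform points, so $\E\,\delta_v=2/(j_v+2)$.

Given the values of all earlier vertices, the comparisons of $v$ with its earlier neighbors have conditional entropy $\E\log(1/\delta_v)\ge\log(j_v+1)-1$. By the chain rule, and since conditioning does not increase entropy, the pattern has entropy at least $\sum_v(\log(j_v+1)-1)$.

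Now average over all enumerations. Then $j_v$ is uniform on $\{0,\dots,d_v\}$, and the mean of $\log(j_v+1)$ is at least $\log(d_v+1)-\log e$, because $m!\ge(m/e)^m$. Finally, $1+\log e<3$.
\end{proof}

The next definition singles out ties whose resolution cannot be hidden by other histories.

\begin{definition}
Let $r$ be a ranking of a box, of any length. Distinct histories $u,v$ are \emph{rivals} if $r(u)=r(v)$ and all other members of $B(u,v)$ are strictly worse. We write $\deg_r(u)$ for the number of rivals of $u$ whose last model differs from that of $u$.
\end{definition}

\begin{corollary}\label{co:rivals}
Let $r$ be a ranking of a box $D$, and break its ties by independent uniform values. The entropy of the resulting operator, and hence also $\log M(D)$, is at least
\[
\sum_{h\in D}\log(1+\deg_r(h))-3|D|.
\]
\end{corollary}

\begin{proof}
If $u,v$ are rivals with $u_n\ne v_n$, the value of the operator at $B(u,v)$ tells which of them won the tie. Apply Lemma \ref{le:entropy} to the graph of these pairs.
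\end{proof}

Our last property transfers lower bounds to the full semantics. Let $S_n\subseteq X^n$ be the set of the $k(k-1)^{n-1}$ histories in which consecutive models are different.

\begin{lemma}\label{le:transfer}
To every ranking $r$ of $S_n$ one can assign an inertial operator whose value at each box $A\subseteq S_n$ is $[A]_r$, and whose values at all other sequences of length at most $n$ do not depend on $r$.
\end{lemma}

\begin{proof}
Prefer shorter histories to longer ones. Within length $n$, put $S_n$ first, ordered by $r$. Leave all remaining ties. This is an inertial preference.

If $A\subseteq S_n$, then consecutive sides of $A$ are disjoint. So $A$ has no explanation shorter than $n$, and its explanations of length $n$ are its members. Any other sequence of length at most $n$ is shorter than $n$ or has two consecutive observations that intersect. In both cases it has an explanation shorter than $n$, and $r$ plays no part.
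\end{proof}

\section{A Counting Theorem}

\subsection{Introduction}

The obvious way to produce many operators is to rank the histories at random. In Section 3.2 we compute how much this gives, and it falls far short of the truth. Section 3.3 proves the main theorem with a different construction. Section 3.4 adds inertia.

\subsection{Uniformly Random Rankings are not Enough}

\begin{theorem}\label{th:random}
Fix $k\ge2$, and let $r$ be a uniformly random linear order of $X^n$. As $n\to\infty$,
\[
H([\;]_r)=(1+o(1))\,(k-1)k^{n-1}\log n\,\log\log n .
\]
\end{theorem}

\begin{proof}
Take the $r(h)$ independent and uniform in $(0,1]$, and put $g(h)=\lceil n\,r(h)\rceil$. A \emph{fiber} is a set of $k$ histories that agree in the first $n-1$ positions. Call the $r$-worst history of each fiber \emph{idle}.

\medskip\noindent\emph{Upper bound.}
Put $L=\log(nk)$. Describing $g$ and the idle histories takes $O(k^nL)$ bits. Join distinct $u,v$ if $g(u)=g(v)$ is the minimum of $g$ on $B(u,v)$, and let $d_h$ be the degrees in this graph. Let $G$ be its restriction to the histories that are not idle.

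If $|A_n|=1$, then $[A]_r=A_n$. Otherwise the best history of $A$ is not idle, and it minimizes $g$ on $A$. The members of $A$ with these two properties form a clique of $G$. So $g$, the idle histories and the pattern of $r$ on $G$ determine the operator.

Put $U_h=1+(2d_h+1)/L^L$, so that $\log(2d_h+1)\le L\log L+\log U_h$ and $U_h\ge1$. There are $(k-1)k^{n-1}$ vertices in $G$, and Lemma \ref{le:patterns} gives
\[
H([\;]_r)\le (k-1)k^{n-1}L\log L+\sum_h\E\log U_h+O(k^nL).
\]
It remains to show that $\E\log U_h=O(L)$.

Condition on $g(h)=j\ge2$, and put $p=(j-1)/n$. At most $(nk)^t$ histories differ from $h$ in exactly $t$ positions. Hence
\[
\E(1+d_h)\le\sum_{t=0}^n(nk)^t(1-p)^{2^t-1}\le2\sum_{t=0}^n2^{\,tL-p2^t}\le2(n+1)(L/p)^L.
\]
The last step uses $\log y\le y$ with $y=p2^t/L$. By Jensen's inequality, the conditional mean of $\log U_h$ is at most $\log(4n+5)+L\log(1/p)$. The case $j=1$ has probability $1/n$, and always $\log U_h\le1+n\log k$. Since $\frac1n\sum_{i=1}^{n-1}\log(n/i)\le\log e$, we obtain $\E\log U_h=O(L)$.

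\medskip\noindent\emph{Lower bound.}
Given $g$, the ranking $r$ breaks the ties of $g$ by independent uniform values. Since $H([\;]_r)\ge H([\;]_r\mid g)$, Corollary \ref{co:rivals} reduces our task to estimating $\E\log(1+\deg_g(h))$ for a fixed $h$.

Fix $\varepsilon>0$. With probability at least $1-1/k-\varepsilon-o(1)$, we have $g(h)\le(1-\varepsilon)n$, and some $h'$ in the fiber of $h$ has $g(h')>g(h)$. Condition on values of $g$ in this fiber for which both hold. Choose for each position $i$ an alternative to $h_i$, the alternative at position $n$ being $h'_n$. Let $h^J$ be $h$ with the alternatives substituted at the positions in $J$.

Put $t=\lfloor\log\log n-\log\log\log n\rfloor$, and choose $t$ disjoint groups of $w=\lfloor(n-1)/t\rfloor$ positions below $n$. Consider sequences $(i_1,\dots,i_j)$, $0\le j\le t$, with $i_l$ in group $l$. Call such a sequence \emph{good} if
\[
g(h^J)>g(h)\quad\mbox{for all }J\subseteq\{i_1,\dots,i_j,n\}\mbox{ with }1\le|J|\le t .
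\]
The empty sequence is good. Expose the relevant values of $g$ one group at a time. Extending a given good sequence by a position of the next group imposes conditions on at most $2^t$ new values, and different positions involve disjoint sets of values. So its $w$ extensions are good independently, each with probability at least $\eta=\varepsilon^{2^t}=n^{-o(1)}$. By the Chernoff bound, at least $\eta w/2$ of them are good, except with probability $\exp(-n^{1-o(1)})$. A union bound over at most $tn^t$ sequences shows that, with probability $1-o(1)$, there are at least $(\eta w/2)^t=n^{(1-o(1))t}$ good sequences of length $t$.

For each of these, take $J=\{i_1,\dots,i_t,n\}$. The value $g(h^J)$ has not been exposed. It equals $g(h)$ with probability $1/n$, independently for different sequences, and then $h^J$ is a rival of $h$ with a different last model. As $t\to\infty$, we get $\deg_g(h)\ge n^{(1-o(1))t}$ with conditional probability $1-o(1)$. Therefore
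\[
\E\log(1+\deg_g(h))\ge(1-1/k-\varepsilon-o(1))\log n\,\log\log n,
\]
and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{The Number of Representable Operators}

\subsubsection{Labels}

With independent ranks, two histories at distance $t$ must satisfy about $2^t$ independent conditions to be rivals. This is why $t$ stopped near $\log\log n$ above.

We will instead attach random labels to the initial segments of histories, and compare histories lexicographically by their labels. A mixture of two histories can then be made worse at the first moment it switches from one to the other, whatever it does afterwards. So the number of conditions grows only linearly with the length. We use geometrically distributed labels, because a fresh label is then as likely to exceed a given value as to equal it.

\subsubsection{The Theorem}

\begin{theorem}\label{th:count}
For all $n,k\ge2$,
\[
n\max\Bigl\{\log k-9,\ \frac{\log k}{1022}\Bigr\}-6\log k
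\ \le\ \frac{\log M(n,k)}{k^n}\ \le\
\frac{n\log k!}{k}+\log(4nk^2).
\]
\end{theorem}

Since $j(k+1-j)\le k^2/2$ for $1\le j\le k$, we have $(\log k!)/k\le\log k-\frac12$. This gives the form stated in the Overview.

\begin{proof}
We prove the upper bound first. The lemma needed for the lower bound will be stated when we reach it.

\medskip\noindent\emph{Upper bound.}
For a ranking $r$, let $\prec_r$ be the linear order obtained by breaking ties according to a fixed order of $X^n$. Let $O$ be its pattern on the pairs of histories that differ in exactly one position. By Lemma \ref{le:patterns}, there are at most $(2nk)^{k^n}$ possibilities for $O$. Fix one.

For $i<n$, let $T_i(h)$ consist of $h_i$ and those models whose substitution for $h_i$ gives a history later than $h$ according to $O$. Put
\[
T(h)=T_1(h)\times\dots\times T_{n-1}(h)\times X.
\]
If $h_i$ varies and the other positions stay fixed, then $|T_i(h)|$ takes each of the values $1,\dots,k$ once. Therefore
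\[
\prod_h|T(h)|=k^{k^n}(k!)^{(n-1)k^{n-1}}.
\]
Let $G_O$ join distinct $u,v$ whenever $u\in T(v)$ and $v\in T(u)$. The degree of $h$ in $G_O$ is less than $|T(h)|$.

We claim that two rankings $r,r'$ which have this $O$, and induce the same pattern on $G_O$, define the same operator. Suppose that $c\in[A]_r\setminus[A]_{r'}$. Let $u$ be the $\prec_r$-first member of $A$ ending in $c$, and let $v$ be the $\prec_{r'}$-first member of $A$. Then $u$ minimizes $r$ on $A$, and $v_n\ne c$. By the choice of $u$ and $v$, we have $A\subseteq T(u)$ and $A\subseteq T(v)$, so $uv$ is an edge of $G_O$. From $r(u)\le r(v)$ we get $r'(u)\le r'(v)$, and so $c\in[A]_{r'}$, a contradiction.

A second application of Lemma \ref{le:patterns} now gives
\[
M(n,k)\le(2nk)^{k^n}\,2^{k^n}\,k^{k^n}(k!)^{(n-1)k^{n-1}},
\]
which implies the upper bound.

\medskip\noindent\emph{Lower bound.}
We treat an arbitrary box, since this will be needed for inertia.

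\begin{lemma}\label{le:labels}
Let $D=D_1\times\dots\times D_n$ with $s=|D_n|\ge2$. Divide the positions $1,\dots,n-1$ into consecutive blocks $I_1,\dots,I_m$, and put $K_j=1+\sum_{i\in I_j}(|D_i|-1)$. Then
\[
\frac{\log M(D)}{|D|}\ \ge\ \Bigl(1-\frac1s\Bigr)\sum_{j=1}^m(\log K_j-8)-2\log s-3 .
\]
\end{lemma}

\begin{proof}
Call the elements of $\Gamma_j=\prod_{i\in I_j}D_i$ \emph{letters}. Two letters of $\Gamma_j$ are \emph{close} if they differ in at most one position. Each letter is close to $K_j$ letters, itself included, and the hull of two close letters contains no third letter.

Give every word $u\in\Gamma_1\times\dots\times\Gamma_j$, $1\le j\le m$, an independent label $\lambda(u)$ with
\[
\Pr(\lambda(u)=\ell)=\Pr(\lambda(u)>\ell)=2^{-\ell},\qquad \ell=1,2,\dots
\]
Let $\Lambda(u)$ be the sequence of the labels of the initial segments of $u$ with $1,2,\dots,j$ letters. Rank the words with $j$ letters lexicographically by $\Lambda$. Let $R(u)$ consist of $u$ and its rivals in this ranking, hulls being taken position by position, and put $Z(u)=|R(u)|$. For the empty word, $Z=1$. We claim that, for every word $u$ with $j-1$ letters and every $a\in\Gamma_j$,
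\begin{equation}\label{eq:step}
\E\log Z(ua)\ \ge\ \E\log Z(u)+\log K_j-8 .
\end{equation}

Condition on the labels of all words with fewer than $j$ letters, which determine $R(u)$, and on $\ell=\lambda(ua)$. Put $z=Z(u)$ and $q=2^{-\ell}$. Let $p\in R(u)$, let $b$ be close to $a$, and suppose that $\lambda(pb)=\ell$. Then $pb\in R(ua)$ in each of the following cases:
\begin{enumerate}
\item $b=a$;
\item $p=u$;
\item $\lambda(pa)>\ell$ and $\lambda(ub)>\ell$.
\end{enumerate}
Indeed, $\Lambda(pb)=\Lambda(ua)$, and $B(ua,pb)$ consists of the words $wa$ and $wb$ with $w\in B(u,p)$. If $w\notin\{u,p\}$, then already $\Lambda(w)>\Lambda(u)$. Besides $ua$ and $pb$, this leaves only $pa$ and $ub$. In the first two cases they belong to $\{ua,pb\}$, and in the third they are strictly worse.

Let $\alpha$ and $\alpha'$ count the $p\in R(u)\setminus\{u\}$ with $\lambda(pa)>\ell$ and with $\lambda(pa)=\ell$, respectively. Each has distribution $\Bin(z-1,q)$. Let $\beta$ and $\beta'$ count the letters $b\ne a$ close to $a$ with $\lambda(ub)>\ell$ and with $\lambda(ub)=\ell$. Each has distribution $\Bin(K_j-1,q)$. The pairs $(\alpha,\alpha')$ and $(\beta,\beta')$ are independent. The labels $\lambda(pb)$ with $p\ne u$ and $b\ne a$ have not been used so far. Given the labels used, the three cases therefore yield
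\[
Z(ua)\ge1+\alpha'+\beta'+Y,\qquad Y\sim\Bin(\alpha\beta,q).
\]
The right side stochastically dominates $1+\Bin(\alpha'+\beta'+\alpha\beta,\,q)$. With $\alpha_0=\min(\alpha,\alpha')$ and $\beta_0=\min(\beta,\beta')$, we have
\[
1+\alpha'+\beta'+\alpha\beta\ge(1+\alpha_0)(1+\beta_0).
\]
Also $1/(1+\alpha_0)\le1/(1+\alpha)+1/(1+\alpha')$, and similarly for $\beta_0$. Hence (\ref{eq:bin}) gives, under our original conditioning,
\[
\E\,\frac1{Z(ua)}\ \le\ \frac1q\;\E\,\frac1{1+\alpha_0}\;\E\,\frac1{1+\beta_0}
\ \le\ \frac1q\cdot\frac2{qz}\cdot\frac2{qK_j}.
\]
By Jensen's inequality, the conditional mean of $\log Z(ua)$ is at least $\log z+\log K_j-2-3\ell$. Since $\E\,\ell=2$, this proves (\ref{eq:step}). Consequently, every word $u$ with $m$ letters satisfies
\begin{equation}\label{eq:total}
\E\log Z(u)\ge\sum_{j=1}^m(\log K_j-8).
\end{equation}

It remains to give the rivals different last models. For every word $u$ with $m$ letters, choose an independent uniform bijection $\pi_u:D_n\to\{1,\dots,s\}$. Rank $D$ lexicographically by $r(uc)=(\Lambda(u),\pi_u(c))$.

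Fix $u$, and condition on all labels and on $\pi_u$. Let $c'=\pi_u^{-1}(s)$, and let $c$ be any of the other $s-1$ models in $D_n$. For each rival $p$ of $u$, independently and with probability $1/(s(s-1))$, we have $\pi_p(c')=\pi_u(c)$ and $\pi_p(c)=s$. In that event $uc$ and $pc'$ are rivals, by the argument of case 3. By (\ref{eq:bin}) and Jensen's inequality, the conditional mean of $\log(1+\deg_r(uc))$ is at least $\log Z(u)-2\log s$. Summing over $c$ and $u$, and using (\ref{eq:total}),
\[
\E\sum_{h\in D}\log(1+\deg_r(h))\ \ge\ \Bigl(1-\frac1s\Bigr)|D|\Bigl(\sum_{j=1}^m(\log K_j-8)-2\log s\Bigr).
\]
Apply Corollary \ref{co:rivals} to a ranking $r$ for which the sum is at least its mean.
\end{proof}

We apply the lemma twice to $D=X^n$. With blocks of one position, $K_j=k$. As $(1-1/k)(\log k-8)\ge\log k-9$, we get
\[
k^{-n}\log M(n,k)\ge(n-1)(\log k-9)-2\log k-3\ge n(\log k-9)-6\log k .
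\]
If $n\ge512$, use $\lfloor(n-1)/511\rfloor\ge n/511-1$ blocks of at least $511$ positions each. Then $K_j\ge1+511(k-1)\ge256k$, and so
\[
k^{-n}\log M(n,k)\ge\frac12\Bigl(\frac n{511}-1\Bigr)\log k-2\log k-3\ge\frac{n\log k}{1022}-6\log k .
\]
For $n<512$ the last expression is negative. The theorem is proved.
\end{proof}

\subsection{The Case of Inertia}

Inertia reduces the number of histories that matter to the order of $(k-1)^n$. For $k\ge3$, it does not reduce the order of the information per history.

\begin{theorem}\label{th:inertia}
For every fixed $k\ge3$, $\ \log M_{\rm in}(n,k)=\Theta(n(k-1)^n)$.
\end{theorem}

\begin{proof}
Take an explanation of a sequence of at most $n$ observations. Deleting unused models (but keeping at least one) and consecutive repetitions leaves an explanation of length at most $n$ without consecutive repetitions. It is strictly better if anything was deleted. So the values in question depend only on the ranking of these histories, of which there are $N\le2k(k-1)^{n-1}$. Hence $M_{\rm in}(n,k)\le N^N$, which gives the upper bound.

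For the lower bound, partition $S_n$ according to the models at positions $n-1,n-3,\dots$ Each part is a box $D$, since each remaining position is required only to differ from its neighbors, which are fixed. Moreover, $|D_n|=k-1\ge2$. The parts may be ranked independently, so Lemma \ref{le:transfer} gives $M_{\rm in}(n,k)\ge\prod_DM(D)$.

Let $t(D)$ be the number of positions $i<n$ with $|D_i|\ge2$. If $t(D)\ge511$, apply Lemma \ref{le:labels} with $\lfloor t(D)/511\rfloor$ blocks, each containing at least $511$ such positions. Then $K_j\ge512$, and
\[
\log M(D)\ge|D|\bigl(t(D)/1022-2\log k-4\bigr).
\]
For smaller $t(D)$ this inequality is trivial.

There are at least $(n-3)/2$ positions $i$ with $1<i<n$ and $i\equiv n\pmod 2$. If $k\ge4$, each has $|D_i|\ge k-2\ge2$. If $k=3$, then $|D_i|=2$ when the models at $i-1$ and $i+1$ agree, which is so for half of the histories in $S_n$. In both cases $\sum_D|D|\,t(D)\ge|S_n|(n-3)/4$, and therefore
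\[
\log M_{\rm in}(n,k)\ge k(k-1)^{n-1}\Bigl(\frac{n-3}{4088}-2\log k-4\Bigr).\qedhere
\]
\end{proof}

The restriction to $k\ge3$ is necessary. With two models, inertia forces the agent to believe the last observation other than $X$, if there is one. Only the initial belief set remains free, so there are just three operators.

\section{An Identification Theorem}

\subsection{Introduction}

Suppose that an operator is known to be representable. A \emph{question} presents a box $A$ and receives the answer $[A]$. Let $Q(n,k)$ be the least number of adaptively chosen questions that always suffices to determine the operator.

By Theorem \ref{th:count}, the answers need to convey only $O(nk^n\log k)$ bits, and one might expect something like sorting to work. We show that exponentially more questions are needed as $n$ grows. We use the standard method of bounding from below the size of a teaching set \cite{GK}. The example is suggested by the symmetric Boolean functions with many prime implicants (see \cite{CM}). These use one pair of levels of the cube, and a ranking lets us use a whole nested family of such pairs at once.

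\subsection{The Theorem}

\begin{theorem}\label{th:query}
For all $n,k\ge2$,
\[
\frac{k-1}{11\sqrt n}\binom{k+1}{2}^{n-1}\ \le\ Q(n,k)\ \le\ (k-1)\binom{k+1}{2}^{n-1}.
\]
The lower bound holds even for the number of values needed to distinguish one particular operator from all other representable operators.
\end{theorem}

In particular, $Q(n,k)=\Theta(k^{2n-1})$ for every fixed $n$. A distance operator on $k$ points, which is given by $k^2$ distances, takes $\Theta(k^3)$ questions to identify in the worst case.

\begin{proof}
Put $T=\binom{k+1}{2}^{n-1}$. This is the number of boxes of length $n-1$ whose sides have at most two elements.

\medskip\noindent\emph{Upper bound.}
Two different representable operators differ at a hull. Indeed, let $c\in[A]_r\setminus[A]_{r'}$, let $u$ minimize $r$ on $A$ with $u_n=c$, and let $v$ minimize $r'$ on $A$. Then $c\in[B(u,v)]_r$, while $[B(u,v)]_{r'}\subseteq[A]_{r'}$.

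For each of the $T$ boxes $P$ above, ask for $[P\times X]$, remove the answer from the last side, and repeat while at least two models remain. This takes at most $k-1$ questions. It orders the models $c$ by the best rank in $P\times\{c\}$, and so determines $[P\times C]$ for every $C$. All hulls are among these boxes.

\medskip\noindent\emph{Lower bound.}
Let $X=\{0,\dots,k-1\}$, and call $|h|=\sum_ih_i$ the \emph{weight} of $h$. The \emph{corners} of a box $A$ are $(\min A_i)_i$ and $(\max A_i)_i$. They are its unique members of least and of greatest weight.

There are $\binom k2T$ pairs $(u,v)$ with $u_i\le v_i$ for $i<n$ and $u_n<v_n$. For a uniformly chosen pair, $|u|+|v|$ is a sum of $n$ independent variables, each of variance at most $(k-1)^2$. By Chebyshev's inequality, for at least three quarters of the pairs it lies within $2(k-1)\sqrt n$ of its mean. That range contains at most $4k\sqrt n$ integers. So for some integer $W$, the set $F$ of pairs with $|u|+|v|=W$ satisfies
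\[
|F|\ \ge\ \frac{3\binom k2T}{16k\sqrt n}\ \ge\ \frac{(k-1)T}{11\sqrt n}.
\]

Define
\[
\rho(h)=\min\{\,2|h|,\ 2(W-|h|)+1\,\}.
\]
Let $(u,v)\in F$ and $t=|u|$, so that $t<W-t=|v|$. Histories of weight $t$ have rank $2t$, and those of weight $W-t$ have rank $2t+1$. Weights strictly between these two give rank at least $2t+2$, and all other weights give rank at most $2t-1$. Let $\rho_{uv}$ agree with $\rho$, except that
\[
\rho_{uv}(v)=2t+\tfrac13,\qquad\rho_{uv}(u)=2t+\tfrac23 .
\]
At $B(u,v)$, the ranking $\rho$ gives $\{u_n\}$ and $\rho_{uv}$ gives $\{v_n\}$. So the two operators are different.

We claim that they differ only at boxes whose corners are $u$ and $v$. If $A$ contains a history of weight outside $[t,W-t]$, then neither $u$ nor $v$ is best in $A$ under either ranking, and the values agree. Otherwise, only the lower corner of $A$ can have weight $t$, and only the upper corner can have weight $W-t$. Under both rankings, histories of these two weights are better than all the others in $A$. Also, a history of weight $t$ is better than one of weight $W-t$, with the single exception of $u$ and $v$ under $\rho_{uv}$. This proves the claim.

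Hence any set of values that distinguishes $[\;]_\rho$ from all other representable operators includes, for each $(u,v)\in F$, the value at a box with corners $u$ and $v$. These boxes are all different.
\end{proof}

The example also works under inertia. For $k\ge3$, let $\mu_k$ be the largest eigenvalue of
\[
\begin{pmatrix}k-1&\binom{k-1}{2}\\[3pt] k-2&\binom{k-2}{2}\end{pmatrix}.
\]
Then $\mu_3=1+\sqrt2$, and always $\mu_k>k-1$ and $\mu_k\ge\binom{k-1}{2}$.

\begin{corollary}
Fix $k\ge3$. Determining an inertial operator on the sequences of length at most $n$, by questions of length at most $n$, requires $\Omega(\mu_k^n/n)$ questions in the worst case.
\end{corollary}

\begin{proof}
Keep only those pairs $(u,v)$ for which $B(u,v)\subseteq S_n$. They correspond to the sequences of $n$ sets of size one or two in which consecutive sets are disjoint and the last has size two. The matrix counts the possible successors of a set by size, and it is primitive, so there are $\Theta(\mu_k^n)$ such pairs. At least a fraction $1/(2kn)$ of them have the same sum $W$.

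Restrict $\rho$ and the $\rho_{uv}$ to $S_n$, and apply Lemma \ref{le:transfer}. Only boxes contained in $S_n$ can distinguish the resulting operators, and the preceding argument applies to them unchanged.
\end{proof}

\section{Conclusion}

A random ranking of long histories contains far more information than its update operator. Even so, rankings describe the class of operators characterized in \cite{BLS} optimally up to a constant factor when sequences are long, and that factor approaches $1$ as the number of models grows. With at least three models, inertia does not change the order of the information per history. Recovering an operator from its values can require exponentially more questions than the operator has bits.

We have not determined whether $\log M(n,k)/(nk^n)$ converges for fixed $k$, or to what, and we have not tried to optimize the constants $9$ and $1022$. The factor $\sqrt n$ in Theorem \ref{th:query} and the exact growth rate of the number of questions under inertia also remain open.

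\end{document}
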